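# Rebalancing Shared Mobility Systems Beyond Submodularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Overnight rebalancing of shared vehicles has been modeled as monotone DR-submodular maximization, where $1-1/e$ is the best possible approximation ratio. We ask whether this model captures the difficulty of maximizing the expected number of daily trips, and find that it errs in both directions. If destinations satisfy a stochastic first-in-first-out condition, which includes stationary routing, the objective is DR-submodular but *easier* than the general case: we give a polynomial-time $(1-1/e+10^{-4})$-approximation for every network and fleet size. The algorithm simulates a day with an oversized fleet and starts the real vehicles where the simulated ones were busy. If destinations depend on the time of day, the objective need not be DR-submodular, and no constant ratio is achievable unless P = NP. When a fraction $\delta$ of the trips is irregular and each vehicle makes at most $L$ trips, the optimal ratio is $\Theta(1/(1+\delta L))$, and a repeated game attains it online from trip logs.

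## 1. Introduction

The operator of a Shared Mobility System (SMS) decides every night where its vehicles start the next day. From then on, users move the vehicles, so each trip determines which later requests can be served.

Sessa et al. (2021) treat this task as online resource allocation with a monotone DR-submodular welfare. Their algorithm D-SubUCB guarantees at least half of the optimum. They evaluate it on a simulator that replays recorded trips, and argue in their Appendix C that the simulated trip count is DR-submodular.

This raises a question about the objective itself: *is maximizing the number of trips really a submodular problem, and is $1-1/e$ its true limit?* Three requests suffice to show that the simulated count is not DR-submodular (Example 1). We give a condition on the demand that restores the property. Our main result is that, under this condition, the problem can be approximated strictly better than general submodular maximization.

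### 1.1. Related work

**Submodular optimization.** Under a cardinality constraint, greedy achieves $1-1/e$ (Nemhauser et al., 1978). This is optimal with polynomially many value queries (Nemhauser & Wolsey, 1978), and improving it is NP-hard even for coverage functions (Feige, 1998). If only complete allocations can be queried, the optimal ratio is $1/2$ (Pedramfar & Aggarwal, 2026). Feige & Vondrák (2006) passed $1-1/e$ by a small constant for allocation problems, using demand queries. We instead use the trajectories of simulated vehicles.

**Online learning.** Nikolaou & Terzi (2026) obtain $\sqrt T$ regret at ratio $1-1/e$ for submodular bandits. The game in Section 5 is the online greedy scheme of Radlinski et al. (2008) and Streeter & Golovin (2008), analyzed with a submodularity ratio as in Das & Kempe (2011). Our contribution there is to bound this ratio for trip counts and to prove matching hardness.

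**Queueing networks.** Throughput in closed Jackson networks is monotone and, in equilibrium, concave in the population (Adan & van der Wal, 1989; Shanthikumar & Yao, 1988). We use the classical device of giving additional jobs low priority.

**Rebalancing of SMSs.** Freund et al. (2022) optimize a sum of single-station costs. Banerjee et al. (2022) give steady-state guarantees that improve with the number of vehicles per station. Jiang et al. (2025) learn to reposition divisible inventory. Costa & Silvestri (2021) cast the spatial spreading of bikes as influence maximization. We are not aware of an earlier ratio above $1-1/e$ for the finite-horizon trip count that holds for all fleet sizes.

### 1.2. Contributions

- We show that the trip count is DR-submodular under a stochastic first-in-first-out (FIFO) condition, and can fail to be so otherwise (Thm 1).
- For FIFO demand, we propose Pool-and-Restart, which achieves ratio $1-1/e+10^{-4}$ (Thm 3). No approximation scheme exists, and $1-1/e$ is again the limit if trucks cannot split their loads or one allocation must serve several demand profiles (Thm 4).
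- For demand that departs from FIFO, we determine the optimal ratio up to an absolute constant and attain it online (Thms 5 and 6).

### 1.3. Notation

We write $[n]=\{1,\dots,n\}$. For multisets, $x+y$ is the union with multiplicities and $x\le y$ is inclusion. We identify an element with its singleton and write $f(y\mid x)=f(x+y)-f(x)$. A function $f$ is *DR-submodular* if $f(u\mid x)\ge f(u\mid y)$ for all elements $u$ and all $x\le y$.

## 2. Problem formulation

There are $R$ regions. A day consists of potential requests $1,\dots,M$ in chronological order, each with an origin region. The *position* of a vehicle is the next request it could serve, or $\dagger$ if there is none. We let $k^+$ be the next request with the same origin as $k$, or $\dagger$ if there is none.

**Def 1 (Demand profile).** *A profile gives each request $k$ a probability $\theta_k$ of materializing and a random destination $D_k\sim\nu_k$ in $\{k+1,\dots,M\}\cup\{\dagger\}$. All these random choices are independent. At step $k$, if the request materializes and some vehicle is at $k$, one vehicle serves it and moves to $D_k$. All remaining vehicles at $k$ move to $k^+$.*

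The destination $D_k$ encodes both where and when the trip ends. A *recorded trace* is a profile with $\theta_k=1$, instantaneous trips and deterministic destinations. Recorded traces describe the simulator of Sessa et al. (2021) when regions are too far apart to walk between.¹ Small values of $\theta_k$ model Poisson demand with arbitrary time-varying rates.

A *configuration* $x$ is a multiset of positions. Its welfare $\gamma(x)$ is the expected number of served requests, and $\gamma^r(x)$ counts those with origin $r$. We identify a region with its first request, or with $\dagger$ if it has none. An *allocation* is a multiset of regions.

**Performance benchmark.** Each of $N$ agents drops $x_{\max}$ vehicles in a region of its choice, and OPT is the largest resulting welfare. Unless stated otherwise, $x_{\max}=1$. This covers trucks that can split their loads, with $N$ the fleet size.

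**Example 1.** Consider the recorded trace $A\to B$, $A\to C$, $C\to A$. One vehicle in $A$ makes one trip, and two vehicles in $A$ make three. So $\gamma$ is not DR-submodular. Repeating each request eight times gives the same violation for loads of eight vehicles. The argument of Sessa et al. (2021, Appendix C) overlooks that an extra vehicle in a fuller system waits for a later request, which may lead somewhere better.

The next condition excludes this effect. Write $u\succeq v$ if $v$ is obtained from $u$ by applying $k\mapsto k^+$ zero or more times. In particular, $u\succeq\dagger$ for all $u$.

**Def 2 (FIFO).** *A profile is FIFO if $\Pr[D_k\succeq j]\ge\Pr[D_{k^+}\succeq j]$ for all requests $j,k$ with $k^+\ne\dagger$.*

In words, a vehicle that leaves a region earlier is at least as likely to reach any given region by any given time. This holds whenever the law of the destination region and trip duration depends only on the origin.

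Apart from round trips, no weaker condition on the destination laws suffices. Suppose the two probabilities in Def 2 are $a<b$, for some $j$ outside the origin of $k$. Keep only $k$, $k^+$ and two simultaneous copies of $j$, all certain to materialize. The first two vehicles in the origin of $k$ then add $1+a$ and $1+b$ trips.

**Def 3 (Drift and depth).** *A profile has drift at most $\delta$ if $\nu_k=(1-\delta)\nu_k^\circ+\delta\nu_k'$ for all $k$, where the laws $\nu^\circ_k$ are FIFO and the laws $\nu_k'$ are arbitrary. It has depth at most $L\ge 1$ if no vehicle can serve more than $L$ requests, whichever subset of the requests materializes.*

¹ Their text asks for "more than one" vehicle in the region, which we read as "at least one". The literal reading gives the same dynamics after adding one idle vehicle to every region.

## 3. Proposed approach

### 3.1. Diminishing returns

**Thm 1.** *For a FIFO profile, $\gamma$ and each $\gamma^r$ are monotone and DR-submodular. For a profile with drift at most $\delta$ and depth at most $L$, the welfare is monotone and*
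$$\gamma(u\mid x)\ge\rho\,\gamma(u\mid y)\quad\text{for all }x\le y,\qquad \rho:=\frac1{1+\delta(L-1)}.$$

The proof is in Appendix A. For FIFO demand, greedy therefore achieves $1-1/e$. It does no better in the worst case.

**Example 2.** A station has $N$ requests, each leading to a uniformly random one of $N$ parks. Later, each park has $\Lambda$ consecutive round trips. Greedy puts every vehicle at the station, and no single vehicle can be moved profitably. Its welfare is $N+\Lambda N(1-(1-1/N)^N)$, while one vehicle per park gives $\Lambda N$.

Now simulate this day with many more than $N$ vehicles at the station. Most vehicles soon become idle, and the busy ones sit one per park. Their positions reveal an almost optimal allocation. Our algorithm makes this observation work in every FIFO profile.

### 3.2. Restarting from a simulated day

Let $V(u)=\gamma(u)$ be the welfare of a lone vehicle. It is computed by
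$$V(\dagger)=0,\qquad V(k)=\theta_k\big(1+\mathbb E V(D_k)\big)+(1-\theta_k)V(k^+).\tag{1}$$
Algorithm 1 marks vehicles at random while they are busy. Marked vehicles have priority, which tends to keep redundant vehicles unmarked.

**Algorithm 1** Restart$(S,p,\varepsilon)$

1. Simulate a day from configuration $S$. Initially no vehicle is marked and $W=\emptyset$. Marked vehicles serve before unmarked ones.
2. Just before step $k$, if there are vehicles at $k$ and none is marked, then with probability
$$q_k=\frac{\theta_k}{\theta_k+\varepsilon(V(k)+p)}$$
mark one of them and add $k$ to $W$.
3. Place one vehicle in the origin region of each $k\in W$. Keep $N$ of them uniformly at random if $|W|>N$, and pad arbitrarily if $|W|<N$.

### 3.3. Pooling greedy solutions

Restart needs a configuration $S$ that serves nearly the same requests as an optimal allocation. We build it from several greedy runs, each slightly biased toward what the earlier runs missed. If their union serves many requests that the optimum does not, one of the runs already beats $1-1/e$.

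Let $\xi(x)$ be the random set of requests $k$ at which the day started from $x$ has a vehicle at step $k$. To *close* a request is to set its $\theta_k$ to zero. We write $\gamma_\xi$ and $V_\xi$ for the values after closing a set $\xi$. Closing preserves FIFO.

**Algorithm 2** Pool-and-Restart

Set $\beta=0.002$, $\varepsilon=0.06$, $n=\lfloor N/2\rfloor$, $w_i=(1-1/N)^{N-1-i}$ and $S=\emptyset$.

1. For $j=1,\dots,15$, set $A=\emptyset$, and for $i=0,\dots,N-1$:
   - if $i<n$, add to both $A$ and $S$ a region $u$ maximizing $\gamma(u\mid A)+(\beta/w_i)\gamma(u\mid S)$;
   - otherwise, add to $A$ a region $u$ maximizing $\gamma(u\mid A)$.

   Save $A$ as candidate $G_j$ and set $S_j=S$.
2. Set $p=1.6\,\gamma(G_1)/N$.
3. For every $j$ and every prefix $A$ of $G_1$, including the empty one, repeat $\lceil36\ln(2/\eta)\rceil$ times: sample $\xi(A)$, run Restart$(S_j,p,\varepsilon)$ with these requests closed, and save the output as a candidate.
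4. Return the candidate of largest welfare.

## 4. Guarantees

Write $V(x)=\sum_{u\in x}V(u)$. The *congestion loss* $\ell(x):=V(x)-\gamma(x)$ is the number of trips that the vehicles of $x$ cost each other.

**Thm 2.** *Consider a FIFO profile, any configuration $S$, and any configuration $O$ of $N$ vehicles. Let $\Delta=\gamma(S\mid O)$, and let $\varepsilon,p>0$ with $pN\ge\mathrm{OPT}$. The output $x$ of Restart$(S,p,\varepsilon)$ satisfies*
$$\mathbb E\gamma(x)\ \ge\ \frac{\gamma(S)-\Delta-\varepsilon pN}{1+\varepsilon}-\frac\Delta\varepsilon-\ell(O).$$

The bound does not depend on the size of $S$. The difficulty is that $W$ is selected on one simulated day and used on an independent day, when its vehicles might compete. We pair marked vehicles with distinct vehicles of $O$ and show that a relaxed congestion loss is a supermartingale along the simulation. Thus $W$ essentially inherits the low congestion of $O$, although the algorithm never sees $O$.

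**Thm 3.** *For every FIFO profile and $\eta\in(0,1)$, Pool-and-Restart can be implemented in time polynomial in the size of the profile, $N$ and $\log(1/\eta)$. With probability at least $1-\eta$, it returns an allocation $x$ of $N$ vehicles with*
$$\gamma(x)\ge\big(1-1/e+10^{-4}\big)\cdot\mathrm{OPT}.$$

Both theorems are proved in Appendix B. The gain is small and we have not optimized it. Its significance is that it is an absolute constant, independent of the network, the fleet size and the depth.

Thm 3 places vehicles individually and assumes the profile is known. The next result shows why such assumptions are needed (proof in Appendix C).

**Thm 4.** *For FIFO profiles:*

*(i) There is a constant $c<1$ such that a $c$-approximation is NP-hard, even at depth $2$.*

*(ii) Every constant ratio above $1-1/e$ is NP-hard if $x_{\max}$ is part of the input. The same holds for $x_{\max}=1$ if the objective is the total welfare of one allocation over several profiles.*

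## 5. Weaker assumptions: Drifting and unknown demand

Now let day $t$ have an unknown profile with welfare $\gamma_t$, drift at most $\delta$ and depth at most $L$. The sequence of profiles is arbitrary but fixed in advance, and $x_{\max}$ is arbitrary. The benchmark is $\mathrm{OPT}_T=\max_x\sum_{t=1}^T\gamma_t(x)$. The operator observes only the log of completed trips.

Under the *Replay design*, agent $i$ is rewarded as follows. Replay the day's log from the loads of agents $1,\dots,i$, and again from the loads of agents $1,\dots,i-1$. The reward is the difference between the two trip counts.

**Thm 5.** *If every agent runs Exp3 under the Replay design, the allocations $x_t$ satisfy*
$$\mathbb E\sum_{t=1}^T\gamma_t(x_t)\ge(1-e^{-\rho})\,\mathrm{OPT}_T-2.63\,Nx_{\max}L\sqrt{TR\ln R}.$$

For $\delta=0$ the ratio is $1-1/e$, matching Thm 4(ii). In general it is at least $1/(2(1+\delta L))$. This order cannot be improved even for a single known profile.

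**Thm 6.** *(i) There is an absolute constant $C$ such that, for every rational $\delta\in(0,1]$ and integer $L\ge8/\delta$, a $C/(\delta L)$-approximation is NP-hard on profiles with drift at most $\delta$ and depth at most $L$.*

*(ii) On recorded traces, an $M^{-1+\eta}$-approximation is NP-hard for every fixed $\eta\in(0,1)$.*

The proofs are in Appendix C. Part (ii) shows that Example 1 is not an isolated defect: unless P = NP, no polynomial-time method has a constant-factor guarantee on all recorded traces.

## 6. Conclusion

We have shown that DR-submodularity does not determine the difficulty of rebalancing. With FIFO demand, the positions that vehicles reach during the day are themselves useful starting points, and this is enough to pass $1-1/e$. With time-dependent destinations, the achievable ratio decays as $1/(1+\delta L)$. We have not determined the optimal constant for FIFO demand, and our positive results do not cover users who walk to neighboring regions.

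---

# Supplementary Material

## A. Supplementary material for Section 3

Just before step $k$, choose one vehicle at $k$ as the *head*. It makes a *free step*: with probability $\theta_k$ it serves $k$ and moves to $D_k$, and otherwise it moves to $k^+$. The other vehicles at $k$ are *delayed* to $k^+$. Vehicles are interchangeable, so the choice of heads does not affect which requests are served.

In Lemmas 1–3, $f$ is $\gamma$ or some $\gamma^r$, and $c_k\in\{0,1\}$ is the amount that serving $k$ contributes to $f$. This amount depends only on the origin of $k$.

### A.1. Priority and monotonicity lemmas

**Lemma 1.** *In any profile, if $x\le y$ and both days use the same random choices, then $\xi(x)\subseteq\xi(y)$. Moreover, $f(y\mid x)=\mathbb E f_{\xi(x)}(y)$ for all $x,y$.*

*Proof.* Give the vehicles of $x$ priority over all additional vehicles. They then move as if alone, which proves the first claim. Additional vehicles cannot serve requests in $\xi(x)$, and meet no competition from $x$ elsewhere. The day from $x$ reads only the random choices of requests in $\xi(x)$. Conditionally on that day, the other choices therefore keep their laws. □

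Call a function $\phi$ on positions *monotone* if $u\succeq v$ implies $\phi(u)\ge\phi(v)$. We have
$$\phi(u)=\phi(\dagger)+\sum_{j\in[M]}\mathbf 1\{u\succeq j\}\big(\phi(j)-\phi(j^+)\big).$$
Hence, in a FIFO profile,
$$\mathbb E\phi(D_k)\ge\mathbb E\phi(D_{k^+})\tag{2}$$
whenever $k^+\ne\dagger$ and $\phi$ is monotone on the positions after $k$, including $\dagger$.

**Lemma 2.** *In a FIFO profile, let $J_k(x)=c_k+\sum_u\nu_k(u)f(x+u)$. For all $x$ and $k$,*
$$f(x+k^+)\ \le\ f(x+k)\ \le\ \theta_kJ_k(x)+(1-\theta_k)f(x+k^+)\ \le\ J_k(x).$$

*Proof.* We use backward induction on $k$. By the induction hypothesis, $u\mapsto f(x+u)$ is monotone on the positions after $k$. We first show that
$$J_k(x)\ge f(x+k^+)\quad\text{for all }x.\tag{3}$$
If $k^+=\dagger$, this follows from monotonicity. Otherwise, (2) and the hypothesis for $k^+$ give $J_k(x)\ge J_{k^+}(x)\ge f(x+k^+)$. This proves (3), and with it the last inequality of the lemma.

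Run steps $1,\dots,k$ from $x$. Let $x'$ be the resulting configuration and $E$ the event that no vehicle was at $k$ at step $k$. Put $H=J_k(x')-f(x'+k^+)$, which is nonnegative by (3). An extra vehicle positioned after $k$ does not affect these steps, so
$$J_k(x)-f(x+k^+)=\mathbb EH.$$
An extra vehicle of lowest priority at $k$ makes a free step on $E$ and is delayed otherwise. On $E$, the configuration $x'$ does not depend on the random choices of request $k$. Hence
$$f(x+k)-f(x+k^+)=\theta_k\,\mathbb E[\mathbf 1_EH]\in[0,\ \theta_k\mathbb EH].$$
This gives the first two inequalities. □

**Lemma 3.** *In a FIFO profile, closing requests never increases $f(x)$.*

*Proof.* It suffices to close one request $k$. The day is unaffected before step $k$. At that step, closing matters only if a vehicle is present and the request materializes. In that case, let $y$ be the configuration of the other vehicles after the step. Closing changes the expected remaining welfare from $J_k(y)$ to $f(y+k^+)$, and (3) applies. □

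### A.2. Proof of Thm 1

Monotonicity follows from Lemma 1. For a FIFO profile and $x\le y$, Lemmas 1 and 3 give
$$f(u\mid y)=\mathbb Ef_{\xi(y)}(u)\le\mathbb Ef_{\xi(x)}(u)=f(u\mid x).$$

Now suppose the drift is at most $\delta$. Declare each trip *irregular* independently with probability $\delta$. Irregular trips draw their destination from $\nu'_k$ and the others from $\nu_k^\circ$. Let $\bar V$ be the lone-vehicle welfare when irregular trips lead to $\dagger$ instead. This modified profile is FIFO.

For any closed set $\xi$, the value $\bar V_\xi(u)$ is the expected number of trips up to and including the first irregular one. An irregular trip therefore occurs with probability $\delta\bar V_\xi(u)$, and at most $L-1$ trips follow it. Thus $\bar V_\xi\le V_\xi\le\bar V_\xi/\rho$. Applying Lemma 1 to the original profile and Lemma 3 to the modified one,
$$\rho\,\gamma(u\mid y)\le\mathbb E\bar V_{\xi(y)}(u)\le\mathbb E\bar V_{\xi(x)}(u)\le\gamma(u\mid x).\qquad\square$$

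## B. Supplementary material for Section 4

All profiles in this section are FIFO.

### B.1. The relaxed congestion loss

Write $x'\succeq x$ if $x'$ is obtained by replacing each position $u$ of $x$ with some $u'\succeq u$. Define
$$\ell^*(x)=\min_{x'\succeq x}\ell(x').$$
By Thm 1, adding a vehicle never decreases $\ell$. Vehicles at $\dagger$ therefore have no effect on $\ell^*$.

**Lemma 4.** *A delay never increases $\ell^*$, and a free step does not increase it in expectation. That is, for every $y$, the function $\psi(u)=\ell^*(y+u)$ is monotone and*
$$\psi(k)\ge\theta_k\mathbb E\psi(D_k)+(1-\theta_k)\psi(k^+).$$

*Proof.* A delay enlarges the set over which we minimize, so $\psi$ is monotone. Put $B=\mathbb E\psi(D_k)$ and $C=\psi(k^+)$. If $B\le C$, the claim follows from $\psi(k)\ge C$. Assume $B>C$.

Choose $y'\succeq y$ and $g\succeq k$ with $\psi(k)=\ell(y'+g)$. Let $\phi(u)=\ell(y'+u)$, so that $\phi\ge\psi$. Equation (1) and the middle inequality of Lemma 2 give, for every request $j$,
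$$\phi(j)\ge\theta_j\mathbb E\phi(D_j)+(1-\theta_j)\phi(j^+).$$
Iterate this along $j=g,g^+,\dots,k$. For each such $j$, inequality (2) gives $\mathbb E\phi(D_j)\ge\mathbb E\psi(D_j)\ge B$. With $\pi=\prod_j(1-\theta_j)\le1-\theta_k$, we obtain
$$\psi(k)=\phi(g)\ge(1-\pi)B+\pi C\ge\theta_kB+(1-\theta_k)C.\qquad\square$$

### B.2. Proof of Thm 2

Alongside the simulated day from $S$, run a day from $O$ with the same materializations and destinations. Call $k\in W$, and the vehicle marked there, *good* if $k\in\xi(O)$ and *bad* otherwise. Write $W=W_g+W_b$ accordingly, and set
$$v_g=\mathbb EV(W_g),\qquad v_b=\mathbb EV(W_b),\qquad n_b=\mathbb E|W_b|.$$
Among marked vehicles, give priority to good ones. This only relabels marked vehicles and does not change $W$.

**Step 1: Pairing.** We keep every good vehicle paired with its own vehicle of $O$ at the same position. When a good mark is made at $k$, no marked vehicle was there. So all vehicles of $O$ at $k$ are unpaired, and we pair the new vehicle with one of them. Whenever pairs are present at $k$, one pair supplies the heads of both days, and the other pairs are delayed. Partners therefore stay together. In particular, $|W_g|\le N$.

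**Step 2: Congestion of the good positions.** At each moment, let $X$ consist of the good positions recorded so far and the current positions of the unpaired vehicles of $O$. Initially $X=O$. A good mark at $k$ replaces an unpaired vehicle at $k$ by the record $k$, so it leaves $X$ unchanged.

Consider step $k$ after the marking decision. If a pair is at $k$, all unpaired vehicles of $O$ there are delayed. Otherwise, if there are such vehicles, all but one are delayed and the last makes a free step. The random choices for this step are independent of the past. By Lemma 4, $\ell^*(X)$ is a supermartingale. At the end of the day all unpaired vehicles are at $\dagger$, so
$$\mathbb E\ell^*(W_g)\le\ell^*(O)\le\ell(O).$$

Let $\widehat W_g$ be the allocation with one vehicle in the origin of each $k\in W_g$, and let $x'\succeq W_g$ attain $\ell^*(W_g)$. Then $\widehat W_g\succeq x'$, and Lemma 2 gives
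$$\gamma(\widehat W_g)\ge\gamma(x')=V(x')-\ell^*(W_g)\ge V(W_g)-\ell^*(W_g).$$
Therefore
$$\mathbb E\gamma(\widehat W_g)\ge v_g-\ell(O).\tag{4}$$

**Step 3: Bad marks.** The choice of $q_k$ ensures
$$q_k\,\varepsilon(V(k)+p)=(1-q_k)\theta_k\le\theta_k.\tag{5}$$
A bad mark at $k$ requires $k\in\xi(S)\setminus\xi(O)$, an event determined before the marking decision. Hence
$$\varepsilon(v_b+pn_b)\le\sum_k\theta_k\Pr[k\in\xi(S)\setminus\xi(O)]\le\gamma(S+O)-\gamma(O)=\Delta.\tag{6}$$
The second inequality uses $\gamma(x)=\sum_k\theta_k\Pr[k\in\xi(x)]$ and $\xi(S)\cup\xi(O)\subseteq\xi(S+O)$.

**Step 4: Counting trips.** By the equality in (5), unmarked vehicles make $\varepsilon\,\mathbb E\sum_{k\in W}(V(k)+p)$ trips in expectation. By Step 1 and (6), this is at most $\varepsilon v_g+\varepsilon pN+\Delta$.

For any vehicle, its trip count plus the value of $V$ at its position is a supermartingale, by (1) and monotonicity of $V$. So marked vehicles make at most $v_g+v_b$ trips in expectation. Adding the two bounds,
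$$\gamma(S)\le(1+\varepsilon)v_g+v_b+\varepsilon pN+\Delta.\tag{7}$$

**Step 5: Trimming.** Suppose $|W|>N$. In a uniformly random order of the vehicles, expected marginal gains are nonincreasing by Thm 1. The first $N$ thus keep at least a fraction $N/|W|\ge1-|W_b|/N$ of the welfare, and that welfare is at least $\gamma(\widehat W_g)$. Also $\gamma(\widehat W_g)\le\mathrm{OPT}\le pN$. Whether or not trimming occurs, we get
$$\mathbb E\gamma(x)\ge\mathbb E\gamma(\widehat W_g)-pn_b.$$
Combining this with (4) and (7),
$$\mathbb E\gamma(x)\ge\frac{\gamma(S)-\Delta-\varepsilon pN}{1+\varepsilon}-(v_b+pn_b)-\ell(O).$$
Inequality (6) completes the proof. □

### B.3. Proof of Thm 3

The case $\mathrm{OPT}=0$ is trivial. Otherwise, we measure welfare and $p$ in units of OPT. Let $O$ be an optimal allocation, and put $\alpha=1-1/e$, $\zeta=10^{-6}$ and $\kappa=1.05\cdot10^{-4}$.

**Estimation.** By Lemmas 1 and 3, $\gamma(u\mid x)$ is the mean of $V_{\xi(x)}(u)\in[0,1]$. We sample this variable by simulating a day and solving (1). By Hoeffding's inequality and a union bound, polynomially many fresh samples per query estimate all marginals within $10^{-7}/N$, except with probability $\eta/2$. Then each greedy choice is within $\zeta/N$ of the maximum. The welfare of each candidate, a sum of $N$ marginals, is known within $10^{-7}$.

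It suffices to show that some candidate has welfare at least $\alpha+\kappa-\zeta$. Assume that all of $G_1,\dots,G_{15}$ fall short of this.

**Slack of a greedy run.** Fix a run. Let $A_i$ be its prefix of length $i$, put $a_i=\gamma(A_i)$, and define
$$e_i=a_{i+1}-a_i-\frac{1-a_i}N+\frac\zeta N.$$
Unrolling this recursion gives $1-a_N=(1-1/N)^N-\sum_iw_i(e_i-\zeta/N)$. Therefore
$$\sum_{i=0}^{N-1}w_ie_i\ <\ \kappa-\big(e^{-1}-(1-1/N)^N\big)\ \le\ \kappa.\tag{8}$$

**A prefix that leaves little congestion.** Let
$$\ell_A=\sum_{o\in O}\gamma(o\mid A)-\gamma(O\mid A)\ge0.$$
In the first run, $S=A$ during the biased steps, so this run is plain greedy. Comparing each choice with the average over $O$ gives $e_i\ge\ell_{A_i}/N\ge0$.

If $N\le1000$, then $e^{-1}-(1-1/N)^N\ge e^{-1}(1-e^{-1/2000})>\kappa$, which contradicts (8). So $N>1000$ and $\tau:=n/N\ge0.4995$. Also $\gamma(G_1)\in[\alpha-\zeta,\alpha+\kappa]$, which gives $1\le pN\le1.02$.

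Since $w_i\ge1/e$, inequality (8) implies $\sum_ie_i<0.0003$. Hence $a_i\le i/N+0.0003$ for all $i$. By averaging, some $i\le N/50$ has $\ell_{A_i}\le0.015$. For this prefix $A=A_i$,
$$\gamma(A)+\ell_A\le0.036.\tag{9}$$

**A pool that resembles the optimum.** Let $\sigma_j=\gamma(S_j)$, with $\sigma_0=0$. In run $j$, let $\Delta_j=\gamma(A_n\mid O)$, and let $b_i$ be the increase of $\gamma(S)$ at step $i$. We again compare each choice with the average over $O$.

For $i<n$, the current pool has welfare at most $\sigma_j$, so $\sum_{o\in O}\gamma(o\mid S)\ge\max\{1-\sigma_j,0\}$. This gives
$$w_ie_i\ge\beta\big(\max\{1-\sigma_j,0\}/N-b_i\big).$$
For $i\ge n$, we have $\gamma(O+A_i)\ge1+\Delta_j$, so $e_i\ge\Delta_j/N$. Moreover,
$$\frac1N\sum_{i\ge n}w_i=1-(1-1/N)^{N-n}\ge1-e^{-1/2}>0.393.$$
Substituting into (8),
$$0.393\,\Delta_j+\beta\tau\max\{1-\sigma_j,0\}\ \le\ \kappa+\beta(\sigma_j-\sigma_{j-1}).\tag{10}$$

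Dropping the first term gives $(1+\tau)(1-\sigma_j)\le(1-\sigma_{j-1})+\kappa/\beta$. Hence
$$1-\sigma_{15}\le(1+\tau)^{-15}+\frac\kappa{\beta\tau}<0.003+0.106<0.11.$$
Let $J$ be the first index with $\sigma_J\ge0.89$, and let $\Delta=\gamma(S_J\mid O)$. By Thm 1, $\Delta\le\sum_{j\le J}\Delta_j$ and $\sigma_J\le1+\Delta$. For $j<J$ we have $\beta\tau(1-\sigma_j)>0.11\beta\tau>\kappa$. Summing (10) over $j\le J$ therefore yields $0.393\,\Delta\le\kappa+\beta(1+\Delta)$. We conclude that
$$\gamma(S_J)\ge0.89,\qquad\Delta\le0.0054.\tag{11}$$

**Restart.** Take the prefix $A$ from (9) and sample $\xi=\xi(A)$. Write $\ell_\xi$ for the congestion loss with $\xi$ closed. Lemma 1 and Thm 1 give
$$\mathbb E\gamma_\xi(S_J)\ge\gamma(S_J)-\gamma(A),\qquad\mathbb E\gamma_\xi(S_J\mid O)=\gamma(S_J\mid O+A)\le\Delta,\qquad\mathbb E\ell_\xi(O)=\ell_A.$$
By Lemma 3, $\gamma_\xi\le\gamma$, so $p$ is admissible for Thm 2 in the closed profile. Apply that theorem there and average over $\xi$. By (9) and (11), the output $x$ satisfies
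$$\mathbb E\gamma(x)\ge\mathbb E\gamma_\xi(x)\ge\frac{0.89-0.0054-0.0612}{1.06}-\frac{0.0054}{0.06}-0.036>0.65.$$
Since $\gamma(x)\le1$, each repetition gives $\gamma(x)\ge0.64>\alpha+\kappa$ with probability at least $1/36$. The probability that all repetitions fail is at most $\eta/2$. □

## C. Online guarantee and hardness proofs

### C.1. Proof of Thm 5

By Lemma 1, whenever a sub-allocation of $x_t$ has a vehicle at $k$, so does $x_t$. Such a request materialized exactly if it appears in the log. Replay therefore gives the exact trip count that the sub-allocation would have had on that day.

Consequently, the rewards of agent $i$ lie in $[0,x_{\max}L]$. Its reward vectors depend only on the demand and on agents $1,\dots,i-1$, whose play does not depend on agent $i$. With $R$ actions and rewards in $[0,1]$, suitably tuned Exp3 has expected regret at most $2.63\sqrt{TR\ln R}$ (Auer et al., 2002, Corollary 3.2). Let $\mathcal R$ be this bound multiplied by $x_{\max}L$.

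Let $x_t^{1:i}$ be the combined load of the first $i$ agents and $F_i=\mathbb E\sum_t\gamma_t(x_t^{1:i})$. Let $o^1,\dots,o^N$ be the optimal loads. Then
$$F_i-F_{i-1}\ge\frac1N\sum_{j=1}^N\mathbb E\sum_t\gamma_t(o^j\mid x_t^{1:i-1})-\mathcal R\ge\frac\rho N(\mathrm{OPT}_T-F_{i-1})-\mathcal R.$$
The second inequality applies Thm 1 one vehicle at a time and telescopes. Iterating over $i$ gives $\mathrm{OPT}_T-F_N\le e^{-\rho}\,\mathrm{OPT}_T+N\mathcal R$. □

### C.2. Proof of Thm 4

In all reductions below, $\theta_k=1$ and trips are instantaneous. The *sink* is a region without requests.

**A graph gadget.** There is a constant $c_0>0$ for which the following is NP-hard (Chlebík & Chlebíková, 2006): given a cubic graph and $N$, distinguish independence number at least $N$ (YES) from at most $(1-c_0)N$ (NO). By taking disjoint copies, we may assume $N$ is large.

Create a region for each vertex and each edge. Each vertex region has one request, leading to a uniformly random incident edge region. Let $Z$ be the number of edge regions reached by these trips. In the YES case, some allocation makes $Z=N$ surely.

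In general, let $U$ be the set of occupied vertices and $e(U)$ the number of edges inside it. Then $\mathbb EZ=|U|-e(U)/9$. The independence number is at least $|U|-e(U)$, so in the NO case every allocation has
$$\mathbb EZ\le\tfrac89N+\tfrac19(1-c_0)N=(1-c_0/9)N.\tag{12}$$

**(i)** After the vertex requests, give each edge region one request to the sink. The YES optimum is $2N$. Every allocation has welfare at most $|U|+\mathbb EZ+(N-|U|)$. In the NO case this is at most $(2-c_0/9)N$.

**(ii)** For every $\eta>0$, it is NP-hard to distinguish whether $N$ sets from a given family can cover all $m$ elements or at most $(1-1/e+\eta)m$ of them (Feige, 1998). Create a region for each set and each element.

For the first claim, let $x_{\max}=\lceil m\ln(1/\eta)\rceil$. Each set region has $x_{\max}$ requests, leading to uniformly random members of the set. Afterwards, each element region has $\Lambda$ round trips. A load placed in a set region reaches each member with probability at least $1-\eta$. A load placed in an element region covers no more than a set containing that element. So the YES optimum is at least $(1-\eta)m\Lambda$, and the NO optimum is at most $(1-1/e+\eta)m\Lambda+Nx_{\max}$.

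For the second claim, use one profile per element. In it, each set containing the element has one request leading to that element, followed by $\Lambda$ round trips there. The total welfare is $\Lambda$ times the number of covered elements, plus at most $Nm$.

In both cases, take $\eta$ small and $\Lambda$ polynomially large. □

### C.3. Proof of Thm 6

**(i)** Extend the graph gadget with $h=\lceil1/\delta\rceil$ hubs and with park regions. The *regular* destinations are as follows:

- a vertex leads to a random incident edge;
- an edge leads to hub $1$;
- each hub leads to the next, and hub $h$ leads to the sink;
- a park leads to itself.

These laws depend only on the origin, so they are FIFO. Let $m=\lfloor L/2\rfloor$ and $b=\lceil(1-c_0/18)N\rceil$. Requests occur in four phases, with regular destinations unless stated otherwise.

1. Each edge region has $N$ requests, and then each hub in turn has $N$ requests. Each park has $m$ requests, each of which leads to the sink with probability $\delta$.
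2. The vertex requests occur, followed by one request in each edge region.
3. Each hub in turn has $N$ requests. Each request after the first $b$ leads, with probability $\delta$, to a park of its own.
4. Each park has $m$ requests.

The drift is at most $\delta$. Since $h+2\le4/\delta\le L/2$, the depth is at most $\max\{2m,h+2+m\}\le L$. Phase 1 carries every vehicle that starts in an edge region or a hub to the sink. So exactly $Z$ vehicles enter hub $1$ in phase 2.

In the YES case, take $Z=N$. Each hub diverts to parks an expected fraction $\delta$ of the vehicles in excess of $b$. Thus, for large $N$,
$$\mathrm{OPT}\ge(N-b)\big(1-(1-\delta)^h\big)m\ge c_0NL/120.$$

In the NO case, changing one vertex's destination changes $Z$ by at most one. By (12) and McDiarmid's inequality, $\Pr[Z>b]\le\exp(-2(c_0/18)^2N)$. Vehicles are diverted only if $Z>b$, so for large $N$ their park trips contribute at most $1$ in expectation. Apart from these trips, a vehicle that starts outside the parks makes at most $h+2\le4/\delta$ trips.

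Suppose $s$ vehicles start in one park. Let $F$ be the number of phase-1 requests that would be needed to send them all to the sink, so that $\mathbb EF=s/\delta$. These vehicles serve at most $\min\{F,m\}+m\mathbf 1\{F>m\}\le2F$ requests. Altogether,
$$\mathrm{OPT}\le4N/\delta+1\le5N/\delta.$$
The ratio between the two cases is at most $600/(c_0\delta L)$.

**(ii)** We reduce from deciding whether a graph with $m$ edges and maximum degree $d$ has a vertex cover of size $s$. Let $b=sd$ and $N=s(b+d)$. Use vertex regions, edge regions, one hub and one park, with requests in this order:

1. Each edge region, the hub and the park have $N$ requests to the sink.
2. Each vertex has $b$ requests to the sink, and then one to each incident edge.
3. Each edge has one request to the hub.
4. The hub has $m-1$ requests to the sink, and then one to the park.
5. The park has $\Lambda$ round trips.

If a cover exists, placing $b+d$ vehicles on each of its vertices yields at least $\Lambda$ trips.

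Suppose no cover exists. Since $(s+1)(b+1)>N$, at most $s$ vertices receive more than $b$ vehicles. Some edge is then not reached, so at most $m-1$ vehicles reach the hub and none reaches the park. The welfare is at most $3N$.

Finally, choose $\Lambda$ polynomially large so that $M\le2\Lambda$ and $6N<M^\eta$. Then $3N/\Lambda<M^{-1+\eta}$. □
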